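# OptPC: Exactly Optimal Predictor-Corrector Sampling of Diffusion ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast samplers of diffusion probabilistic models (DPMs) are designed by their order of accuracy, but they are run with so few steps that the order says little about the error. In this paper, we determine the best possible worst-case error for every finite number of steps, assuming that the model is Lipschitz and that its output has $p$ derivatives along the trajectory. On any time grid, the minimax error over all deterministic samplers that call the model once per step is given exactly by a small semidefinite program. It is attained by a linear predictor-corrector, OptPC, which has the update rule and memory cost of UniPC and differs only in its scalar coefficients. We then show that reusing the uncorrected model output loses nothing. On quasi-uniform grids, given a bounded number of exact starting outputs, one evaluation per step achieves exactly the same minimax error as arbitrarily many. We also find the sharp asymptotic constant over all adaptive step schedules. For linear samplers, all our lower bounds hold for the exact denoisers of log-concave distributions.

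## 1 Introduction

Sampling from a DPM [9, 21] can be carried out by solving an ODE whose right-hand side is a large neural network. The cost is measured by the number of function evaluations (NFE), and training-free solvers [20, 24, 13, 14] have reduced it to about ten.

A widely used solver of this kind is UniPC, due to Zhao et al. [25]. It evaluates the model at a predicted point and uses the output to correct that point. It then reuses the same output in the next step, so the correction requires no further evaluation. Zhao et al. analyze the order of this scheme and leave three directions open:

- choosing the corrector's scale factor $B(h)$;
- choosing the order schedule;
- recovering the accuracy of their "UniC-oracle", which evaluates the model again at the corrected point.

Order conditions cannot settle these questions. The candidates for $B(h)$ have the same order, as do UniC and UniC-oracle. Moreover, the schedule of highest order performs worst in their experiments.

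In this paper, we study the question behind all three: *which sampler has the smallest error with $N$ evaluations?* We use a quantitative form of the two regularity assumptions of [25] and measure the worst-case trajectory error. The competing samplers may be nonlinear and may store their whole history. We obtain four results.

1. **The exact optimum.** For every grid, every $N$ and every smoothness $p$, the minimax error has an explicit eigenvalue formula. A predictor-corrector with $p+1$ stored vectors attains it (Theorems 3.1 and 3.2). No choice of $B(h)$, order schedule or nonlinear rule can improve on it.
2. **The value of re-evaluation.** A second formula gives the minimax error when each time level may be queried arbitrarily often. On quasi-uniform grids with a bounded number of exact starting outputs, the two errors are equal (Theorem 4.1).
3. **The best step schedule.** When the levels may be chosen adaptively, we determine the minimax error up to a factor $1+o(1)$. UniPC itself reaches it on an explicit grid (Theorem 4.2).
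4. **Exact denoisers.** For linear samplers, the worst cases are realized, to any accuracy, by true diffusion models with log-concave data (Theorem 4.3).

To our knowledge, this is the first exact minimax solution, at every finite budget, for a class of nonlinear initial value problems.

## 2 Background and Related Work

### 2.1 Diffusion ODEs

Let $\alpha$ and $\sigma$ be the signal and noise scales of a DPM. We write the half log-SNR as $\lambda=\log(\alpha/\sigma)=\lambda_0+t$, so that sampling runs forward over $t\in[0,T]$. After its linear part is integrated exactly [13, 14], the diffusion ODE becomes

$$z'(t)=\omega(t)f(z(t),t),\qquad z(0)=z_0\in\mathbb R^d. \tag{1}$$

For data prediction, $z=x/\sigma$, $\omega=e^{\lambda}$ and $f=x_\theta$. For noise prediction, $z=x/\alpha$, $\omega=e^{-\lambda}$ and $f=-\epsilon_\theta$.

Fix an integer $p\ge1$ and smooth functions $\omega>0$, $L>0$ and $0\le m\le L$ on $[0,T]$. We write $|\cdot|$ for the Euclidean norm.

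**Assumption 2.1.** The model $f$ is continuous, and for all $y,y',t$,
$$|f(y,t)-f(y',t)-m(t)(y-y')|\le L(t)|y-y'|.$$

**Assumption 2.2.** The model output along the trajectory, $u(t)=f(z(t),t)$, lies in the Sobolev space $H^p$, which we equip with the norm
$$\|u\|^2=\sum_{j=0}^{p-1}|u^{(j)}(0)|^2+\int_0^T|u^{(p)}(t)|^2\,dt .$$

With $m=0$, Assumption 2.1 is the usual Lipschitz condition. The choice $m=L$ will cover log-concave data.

The *worst-case error* $\operatorname{err}(S)$ of a sampler $S$ is the smallest constant such that

$$|S(f,z_0)-z(T)|\le \operatorname{err}(S)\,\|u\| \tag{2}$$

for all $d$, $z_0$ and $f$ satisfying these assumptions.

### 2.2 Fast Sampling and Optimal Algorithms

DDIM [20], DEIS [24], DPM-Solver [13, 14] and UniPC [25] take their coefficients from Taylor expansion or interpolation. Other methods fit the coefficients to a given model [19]. For Gaussian data, Becker et al. [2] use rational approximation to obtain a sampler that is optimal among linear ones. The works [23, 4] determine, up to logarithms, how the NFE must grow with the dimension when error is measured in distribution. That question is complementary to ours.

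For general initial value problems, information-based complexity has determined the optimal rates up to constant factors [10, 11]. Exactly optimal linear algorithms are classical for linear problems, such as quadrature and recovery from inaccurate data [22, 15]. Those results do not apply to (1), because the accuracy of each observation depends on the sampler's own earlier decisions.

Our proofs borrow two ideas. From convex optimization we take the use of semidefinite programs for exact worst-case analysis [7, 12], and their pairing with resisting oracles [16, 5, 6]. From $H^\infty$ filtering we take the recursive completion of squares in an indefinite quadratic form [8]. The maximum over times in Theorem 3.1 is analogous to Arveson's distance formula [1].

## 3 An Optimal Predictor-Corrector Solver

In this section, we compute the minimax error on a given grid and construct a solver that attains it. All proofs are in Appendix A.

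### 3.1 The Minimax Error

Fix a grid $0=t_0<\dots<t_N=T$, and write $h_i=t_i-t_{i-1}$, $m_i=m(t_i)$ and $L_i=L(t_i)$. As in [25], the model is not evaluated at $t_N$.

The sampler receives $z_0$ and $s$ exact starting outputs $g_i=u(t_i)$, $0\le i<s$, where $1\le s\le N$. The ordinary cold start is $s=1$, since $g_0=f(z_0,0)$. We consider two classes of deterministic samplers.

- A **single-pass sampler** chooses, for $k=s,\dots,N$, a point $y_k$ as an arbitrary function of $z_0,g_0,\dots,g_{k-1}$. It observes $g_k=f(y_k,t_k)$ when $k<N$, and it outputs $y_N$.
- A **multi-pass sampler** may query the levels $t_0,\dots,t_{N-1}$ adaptively, repeatedly and in any order. Its number of queries is bounded by an arbitrary constant independent of $d$ and $f$.

Multistep UniPC is single-pass for every $B(h)$ and every order schedule. UniC-oracle and Picard iteration are multi-pass. Let $E_1$ and $E_\infty$ be the infima of $\operatorname{err}(S)$ over the two classes.

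Put $Xv(t)=\int_0^t\omega v$, so that $z=z_0+Xu$. Let $V$ be the space of scalar $v\in H^p$ that vanish at $t_0,\dots,t_{s-1}$. Define the linear functionals

$$b_i(v)=v(t_i)-m_iXv(t_i),\qquad c_i(v)=L_iXv(t_i)\quad(i<N),\qquad c_N(v)=Xv(T).$$

Here $b_i$ is what an evaluation at level $t_i$ measures, and $c_i$ bounds the error caused by evaluating at the wrong point. For weights $\tau_s,\dots,\tau_{N-1}\ge0$ and $\tau_N=1$, let

$$\Phi_k(v)=\sum_{i=s}^{k}\tau_ic_i(v)^2-\sum_{i=s}^{k-1}\tau_ib_i(v)^2,\qquad \Lambda_k(\tau)=\max_{v\in V,\ \|v\|\le1}\Phi_k(v).$$

**Theorem 3.1 (The Exact Minimax Error).** *For every grid and all $p$ and $s$,*

$$E_1^2=\min_{\tau}\ \max_{s\le k\le N}\Lambda_k(\tau),\qquad\qquad E_\infty^2=\min_\tau\ \Lambda_N(\tau). \tag{3}$$

*The lower bound for $E_1$ holds in each dimension $d\ge2N+1$.*

### 3.2 The Optimal Predictor-Corrector OptPC-$p$

The following scheme stores one point and one $\mathbb R^d$-valued polynomial of degree less than $p$.

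> **Algorithm 1** (predictor-corrector with one evaluation per step)
>
> **Require:** scalars $B_k$ and scalar polynomials $q_k$ of degree less than $p$.
>
> Set $y_0=z_0$ and $P_0=0$. For $k=0,\dots,N-1$:
>
> 1. *Evaluate:* $g_k=f(y_k,t_k)$, or take the supplied $g_k$ if $k<s$. Put $D_k=g_k-P_k(t_k)$.
> 2. *Correct:* $z_k^c=y_k+B_kD_k$ and $P_{k+1}=P_k+q_kD_k$.
> 3. *Predict:* $y_{k+1}=z_k^c+\int_{t_k}^{t_{k+1}}\omega P_{k+1}$.
>
> **Return** $y_N$.

We now choose the coefficients. Let $\tau$ attain the first minimum in (3), let $\gamma$ be its value, and put

$$Q_k(v)=\gamma\|v\|^2-\Phi_k(v). \tag{4}$$

Each $Q_k$ is nonnegative on $V$. For $k<s$, let $\kappa_k\in H^p$ be the function of least norm with $\kappa_k(t_k)=1$ and $\kappa_k(t_i)=0$ for $i<k$. For $s\le k<N$, let

$$\kappa_k\in\operatorname*{argmin}_{v\in V}\ \big\{Q_k(v)+\tau_k(1-b_k(v))^2\big\}. \tag{5}$$

OptPC-$p$ is Algorithm 1 with $B_k=X\kappa_k(t_k)$ and $q_k=\kappa_k|_{[t_k,T]}$.

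**Theorem 3.2 (The Optimality of OptPC-$p$).** *The functions $\kappa_k$ exist, each $q_k$ is a polynomial of degree less than $p$, and OptPC-$p$ has worst-case error exactly $E_1$.*

### 3.3 Comparison with Existing Methods

Algorithm 1 is the classical Nordsieck form of a multistep method [17]. Write
$$\ell_{k,r}(t)=\prod_{j=1}^r\frac{t-t_{k-j}}{t_k-t_{k-j}}.$$
Consider UniPC-$p$ with its usual warm-up and with its order conditions solved exactly. It is the instance of Algorithm 1 with $B_0=0$ and

$$q_k=\ell_{k,\min(p-1,k)},\qquad B_k=\int_{t_{k-1}}^{t_k}\omega\,\ell_{k,\min(p,k)} . \tag{6}$$

Theorem 3.2 therefore says that the architecture of UniPC is optimal, and only its scalars need to change.

The Kalman-filter solvers of [18] also have Nordsieck form. They treat each evaluation as exact, as we do for $k<s$. Formula (5) accounts for the dependence of each evaluation error on the current prediction error.

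### 3.4 Implementation

The conditions $\Lambda_k(\tau)\le\gamma$ are linear matrix inequalities in $(\tau,\gamma)$ on the span of the representers of the $b_i$ and $c_i$. This span has dimension less than $2N$. The required inner products follow from the reproducing kernel of $H^p$,

$$\sum_{j<p}\frac{(tt')^j}{(j!)^2}+\int_0^{\min(t,t')}\frac{(t-r)^{p-1}(t'-r)^{p-1}}{((p-1)!)^2}\,dr .$$

Thus (3) is a semidefinite program and (5) is a linear system. Both are solved once per grid. Neither depends on $d$, on the size of $\|u\|$, or on any samples.

## 4 Analysis

**The value of re-evaluation.** By (3), a single-pass sampler must satisfy $N-s$ more eigenvalue constraints than a multi-pass sampler. The next theorem shows that these constraints cost nothing once the buffer has been filled with exact values.

**Theorem 4.1 (One Evaluation per Step Suffices).** *For every $\rho\ge1$ there is an integer $s_0$, depending only on $p,\rho,T,\omega,m,L$, with the following property. For every grid with $\max_i h_i\le\rho\min_i h_i$ and every $s$ with $s_0\le s\le N$,*
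$$E_1=E_\infty .$$

The number $s_0$ does not grow with $N$. In this regime no amount of re-evaluation, including a return to earlier levels, improves on the worst-case error of OptPC-$p$.

**The best step schedule.** We now return to the cold start and let the sampler choose the levels. Let $E^*(N)$ be the infimum of $\operatorname{err}(S)$ over deterministic samplers that query at most $N$ distinct levels. The levels may be chosen adaptively and queried repeatedly. With $\zeta$ the Riemann zeta function, put

$$W(t)=\omega(t)\exp\int_t^T\omega\,(m+L),\qquad \Gamma_p=\frac{\sqrt{2\zeta(2p)}}{(2\pi)^p}.$$

**Theorem 4.2 (The Sharp Asymptotic Constant).**
$$\lim_{N\to\infty}N^pE^*(N)=\Gamma_p\Big(\int_0^TW^{2/(2p+1)}\Big)^{p+1/2}.$$
*Both UniPC-$p$, as in (6), and OptPC-$p$ attain this limit with one evaluation per level. It suffices to use a grid with density proportional to $W^{2/(2p+1)}$ and to add $O(\log N)$ levels inside its first step.*

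The rate $N^{-p}$ is consistent with the order $p+1$ in [25], whose Taylor remainder uses one more derivative.

**Exact denoisers.** One might hope that true diffusion models are easier than general ones, since their denoisers at different noise levels come from one distribution. Consider data prediction with

$$f(z,t)=\mathbb E[\,\xi\mid\omega(t)\xi+\epsilon=z\,],\qquad \xi\sim\mu,\quad \epsilon\sim\mathcal N(0,I).$$

Then $\nabla f=\omega\operatorname{Cov}(\xi\mid z)$. If $\mu$ is log-concave, the Brascamp–Lieb inequality [3] gives $0\preceq\nabla f\preceq I/\omega$. So Assumption 2.1 holds with $m=L=1/(2\omega)$, and OptPC-$p$ needs no information about $\mu$.

Call a sampler *linear* if its query levels are fixed, and each query point and the output have the form $z_0+\sum_ja_jg_j$ with fixed scalars $a_j$. DDIM, DPM-Solver++ and UniPC without thresholding are linear, and so is OptPC.

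**Theorem 4.3 (Tightness for Log-Concave Data).** *Let $\omega=e^{\lambda_0+t}$ and $m=L=1/(2\omega)$. For linear samplers, the lower bounds of Theorems 3.1 and 4.2 remain valid when (2) is required only for exact denoisers of compactly supported log-concave distributions. In particular, OptPC-$p$ is exactly minimax optimal among linear single-pass samplers for log-concave data.*

**A two-step example.** Take $p=s=1$, $\omega=L=1$, $m=0$ and the grid $0,1,2$. In suitable orthonormal coordinates $(\alpha_1,\alpha_2,\alpha_3)$,

$$c_1=\alpha_1/\sqrt3,\qquad b_1=(\sqrt3\alpha_1+\alpha_2)/2,\qquad c_2=c_1+b_1+\alpha_3/\sqrt3 .$$

Direct calculation gives $\Lambda_1(\tau_1)=\tau_1/3$, $\Lambda_2(37/9)=37/27$ and $\Lambda_2(16/3)=4/3$. The function $\Lambda_2$ is convex, and restricting to $b_1=c_1$ shows that $\Lambda_2\ge4/3$. These facts determine both minima in (3).

The sampler with $y_1=z_0+g_0$ and $y_2=z_0+2g_0+(1+B_1)(g_1-g_0)$ has worst-case error $\max_{|\alpha|\le1}\{|c_2-(1+B_1)b_1|+(1+B_1)|c_1|\}$. This gives the following values.

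| Sampler | $B_1$ | Squared worst-case error |
|---|---|---|
| No corrector | $0$ | $5/3$ |
| UniPC-1 | $1/2$ | $17/12$ |
| OptPC-1 | $2/3$ | $E_1^2=37/27$ |
| Unlimited re-evaluation | – | $E_\infty^2=4/3$ |

So the interpolatory coefficients need not be optimal at finite $N$. Also, $E_1=E_\infty$ can fail on a coarse grid with a cold start, which is the regime of the UniC-oracle experiments in [25].

**Limitations.** Our results concern the worst-case trajectory error of deterministic samplers, and the worst case includes the initial point. They make no claim about average error or FID, and we report no experiments. Theorem 4.1 requires exact starting outputs and gives no numerical value for $s_0$. Theorem 4.3 does not cover nonlinear samplers.

## 5 Conclusions

We have determined the exact minimax error for solving a diffusion ODE on any grid, under Lipschitz and Sobolev assumptions. A predictor-corrector of the UniPC form attains it, with coefficients computed from a semidefinite program. After a bounded exact start on a quasi-uniform grid, its single evaluation per step is as good as any number of evaluations. Finding the exact optimum on average over the initial noise remains open.

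## Appendix A. Proofs

### A.1 Preliminaries

Linear functionals act coordinatewise on vector-valued functions. Quadratic forms are summed over the coordinates, so they keep their sign. We write $I=\{s,\dots,N-1\}$.

All our hard instances are *symmetric affine models*

$$f(y,t)=u(t)+J(t)(y-z(t)),\qquad z=z_0+Xu, \tag{7}$$

where $u\in H^p$ and $J(t)$ is a smooth symmetric matrix with eigenvalues in $[m(t)-L(t),\,m(t)+L(t)]$. Such a model satisfies both assumptions, and its trajectory is $z$.

**Lemma A.1.** *Let $K=\{s,\dots,N\}$ or $K=\{N\}$, and let $\gamma=\inf_\tau\max_{k\in K}\Lambda_k(\tau)$. The infimum is attained and is positive. Moreover, there are at most $N+1$ pairs $(k_l,v_l)\in K\times V$ such that*

$$\sum_l\|v_l\|^2\le1,\qquad \sum_{k_l=N}c_N(v_l)^2=\gamma,\qquad \sum_{k_l>i}b_i(v_l)^2\le\sum_{k_l\ge i}c_i(v_l)^2\quad(0\le i<N). \tag{8}$$

*Proof.* The values $v(t_i)$, $i\ge0$, and $Xv(t_i)$, $i\ge1$, can be prescribed independently. So some $v\in V$ has $b_i(v)=0$ for $i\in I$ and $c_i(v)\ne0$ for $s\le i\le N$. Hence $\Lambda_N(\tau)\ge c\sum_{i=s}^N\tau_i$ for some $c>0$, which gives attainment and positivity.

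For $k\in K$ and $v$ in the unit ball of $V$, define a vector by
$$\varphi_i(k,v)=\mathbf 1_{i\le k}\,c_i(v)^2-\mathbf 1_{i<k}\,b_i(v)^2,\qquad s\le i\le N.$$
Then $\Phi_k(v)=\tau\cdot\varphi(k,v)$. These vectors depend on finitely many bounded functionals, so their convex hull $\mathcal C$ is compact. By the minimax theorem,
$$\gamma=\max_{\varphi\in\mathcal C}\ \inf_\tau\ \tau\cdot\varphi=\max\{\varphi_N:\ \varphi\in\mathcal C,\ \varphi_i\ge0\text{ for }i\in I\}.$$

By Carathéodory's theorem, a maximizer is a convex combination of at most $N+1$ vectors $\varphi(k_l,v_l)$. Multiplying each $v_l$ by the square root of its weight gives (8) for $i\in I$. For $i<s$, every $v\in V$ satisfies $|b_i(v)|\le|c_i(v)|$, because $m\le L$. $\square$

### A.2 Proof of Theorem 3.2

The objective in (5) is $\gamma\|v\|^2$ plus a function of finitely many bounded functionals. It may therefore be minimized over a finite-dimensional subspace. There it is a nonnegative quadratic polynomial, so it attains its minimum.

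All functionals and constraints that define $\kappa_k$ involve only $[0,t_k]$. Replacing $\kappa_k$ on $[t_k,T]$ by its Taylor polynomial of degree $p-1$ at $t_k$ preserves them. This replacement would strictly reduce the norm unless $\kappa_k^{(p)}=0$ on $[t_k,T]$. Hence $q_k$ is a polynomial of degree less than $p$.

Put $\hat u_k=\sum_{j<k}\kappa_jD_j$ and $v_k=u-\hat u_k$. By induction, $\hat u_k=P_k$ on $[t_{k-1},T]$ and $y_k=z_0+X\hat u_k(t_k)$. Therefore
$$z(t_k)-y_k=Xv_k(t_k).$$
The function $\hat u_s$ is orthogonal to $V$ and agrees with $u$ at $t_0,\dots,t_{s-1}$. So $\|v_s\|\le\|u\|$, and the coordinates of $v_k$ lie in $V$ for all $k\ge s$.

For $k\in I$, Assumption 2.1 gives

$$|D_k-b_k(v_k)|=\big|g_k-u(t_k)-m_k(y_k-z(t_k))\big|\le|c_k(v_k)|. \tag{9}$$

Let $G_k=Q_k+\tau_kb_k^2$, and let $F_k\ge0$ be the minimum in (5). Completing the square in each coordinate gives
$$Q_k(v)+\tau_k|D-b_k(v)|^2=F_k|D|^2+G_k(v-\kappa_kD).$$

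Define $\Psi_k=Q_k(v_k)+\tau_k|c_k(v_k)|^2$. Since $G_k=Q_{k+1}+\tau_{k+1}c_{k+1}^2$, the last identity and (9) yield
$$\Psi_{k+1}=G_k(v_k-\kappa_kD_k)\le Q_k(v_k)+\tau_k|D_k-b_k(v_k)|^2\le\Psi_k .$$
Consequently
$$|z(T)-y_N|^2\le\Psi_N\le\Psi_s=\gamma\|v_s\|^2\le\gamma\|u\|^2 .$$
The matching bound $E_1^2\ge\gamma$ is proved next. $\square$

### A.3 Proof of Theorem 3.1

**Single-pass lower bound.** Take the pairs of Lemma A.1 with $K=\{s,\dots,N\}$. Run the sampler in dimension $d\ge2N+1$, with $z_0=0$ and $g_i=0$ for $i<s$.

When the sampler announces $y_k$, choose a unit vector $e_l$ for each $l$ with $k_l=k$. Take it orthogonal to $y_s,\dots,y_k$ and to all previously chosen $e$'s. The dimension is large enough for this. If $k<N$, answer
$$g_k=m_ky_k+\sum_{k_l\le k}b_k(v_l)e_l .$$

We now exhibit one model that produces all these answers. Let $u=\sum_lv_le_l$ and $z=Xu$, so that $\|u\|\le1$ and $u(t_i)=0$ for $i<s$. For $i<N$, put
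$$H_i=\operatorname{span}\{e_l:k_l\ge i\},\qquad \xi_i=\sum_{k_l\ge i}Xv_l(t_i)e_l,\qquad w_i=\sum_{k_l>i}b_i(v_l)e_l .$$
Both vectors lie in $H_i$, and $|w_i|\le L_i|\xi_i|$ by (8). A multiple of a reflection of $H_i$ therefore gives a symmetric matrix $A_i$, of norm at most $L_i$, that maps $\xi_i$ to $w_i$ and vanishes on $H_i^\perp$.

Choose smooth $\chi_i:[0,T]\to[0,1]$ with disjoint supports and $\chi_i(t_i)=1$. Use the model (7) with $J=m\,\mathrm{Id}+L\sum_i\chi_iA_i/L_i$. Since $A_iy_i=0$ and $A_iz(t_i)=w_i$,
$$f(y_i,t_i)=m_iy_i+b_i(u)-w_i=g_i\qquad(i\in I).$$
So the sampler, run on this model, outputs $y_N$. This point is orthogonal to every $e_l$ with $k_l=N$, and (8) gives $|z(T)-y_N|^2\ge\gamma$. Together with Section A.2, this proves the formula for $E_1$.

**Multi-pass lower bound.** Take $K=\{N\}$ and the same initial data. Answer every query $(y,t_i)$ by $m_iy$. At the end, choose all $e_l$ orthogonal to every query and to the output, which is possible for large $d$. The same construction gives a consistent model with squared error at least $\gamma=\min_\tau\Lambda_N(\tau)$.

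**Multi-pass upper bound.** For the minimizing $\tau$ and every $v\in V$,
$$G(v):=\gamma\|v\|^2+\sum_{i\in I}\tau_ib_i(v)^2\ \ge\ \sum_{i=s}^N\tau_ic_i(v)^2 .$$

Start from the interpolant $\hat u^0=\hat u_s$ of Section A.2, and put $v=u-\hat u^0$. Given $\hat u^n$, query each level $i\in I$ at $z_0+X\hat u^n(t_i)$, and form
$$\eta_i=g_i-\hat u^n(t_i)+b_i(\hat u^n-\hat u^0).$$
As in (9), $|\eta_i-b_i(v)|\le|c_i(u-\hat u^n)|$. Let $\hat v$ minimize $\gamma\|\hat v\|^2+\sum_{i\in I}\tau_i|\eta_i-b_i(\hat v)|^2$ over $V^d$, and put $\hat u^{n+1}=\hat u^0+\hat v$.

Write $S_n=\sum_{i\in I}\tau_i|c_i(u-\hat u^n)|^2$. Completing the square gives
$$S_{n+1}+|c_N(u-\hat u^{n+1})|^2\le G(v-\hat v)\le\gamma\|u\|^2+S_n .$$
We have $S_0\le C\|u\|^2$, with $C$ independent of $d$ and $f$. Sum the inequality over $n$ sweeps and use convexity. The average of the outputs $z_0+X\hat u^j(T)$, $1\le j\le n$, then has squared worst-case error at most $\gamma+C/n$. Let $n\to\infty$. $\square$

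### A.4 Proof of Theorem 4.1

Let $\tau$ minimize $\Lambda_N$, let $\gamma=\Lambda_N(\tau)$, and define $Q_k$ by (4). Then $Q_N\ge0$. By (3), it suffices to prove that $Q_k\ge0$ for every $k\in I$. Steps 1–3 use the worst-case trajectory to estimate $\tau$. Step 4 deduces the claim.

Throughout, $c,C>0$ depend only on $p,\rho,T,\omega,m,L$, and not on $s$ or $N$. Since $N\ge s\ge s_0$, we may assume that $s$ and $N$ exceed any such constant.

**Rescaling.** Divide time by $\min_ih_i$, so that the cells $\Delta_j=[t_{j-1},t_j]$ have lengths in $[1,\rho]$. Multiplying the norm or $c_N$ by a constant changes both quantities in (3) by the same factor. We may therefore assume the following.

- We have $c\le\omega\le C$ and $0\le m\le L\le C/N$.
- For $j\le p$, we have $\omega^{(j)}=O(N^{-j})$ and $m^{(j)}=O(N^{-j-1})$.
- The squared norm is $\int|v^{(p)}|^2$ plus the initial terms $|v^{(j)}(0)|^2$, $j<p$, with positive weights at most $C/N$.

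Let $\Delta$ be an interval made of boundedly many cells, and choose $p$ grid nodes in it. Taylor's formula and Lagrange interpolation give

$$\|v\|_{H^p(\Delta)}^2\le C\Big(\int_\Delta|v^{(p)}|^2+\sum_{\text{chosen }i}|v(t_i)|^2\Big), \tag{10}$$

where the left side uses the standard Sobolev norm. That norm also bounds $v,\dots,v^{(p-1)}$ pointwise on $\Delta$.

**The worst-case trajectory.** Take $u=\sum_lv_le_l$ from Lemma A.1 with $K=\{N\}$ and orthonormal $e_l$. By (8), $Q_N(u)\le0$, so equality holds. It follows that $\|u\|=1$, that $u$ lies in the kernel of $Q_N$, and that $|b_i(u)|=|c_i(u)|$ whenever $i\in I$ and $\tau_i>0$.

Multiply $u$ by $\sqrt\gamma$ and write $x_i=Xu(t_i)$. Then

$$\|u\|^2=\gamma=|x_N|,\qquad |b_i(u)|+|u(t_i)|\le C|x_i|/N\quad(i<N). \tag{11}$$

Put $\mu_i=\tau_i/\gamma$ for $i\in I$ and $\mu_i=0$ for $i<s$. Define
$$\nu_i=\mu_iL_i^2,\qquad \beta_i=\mu_ib_i(u),\qquad a_j=\frac{x_N}{\gamma}+\sum_{i=j}^{N-1}(m_i\beta_i+\nu_ix_i).$$
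The kernel equation says that, for every $\psi$ with coordinates in $V$,

$$\langle u,\psi\rangle+\sum_{i\in I}\beta_i\cdot\psi(t_i)=\sum_{j=1}^Na_j\cdot\int_{\Delta_j}\omega\psi . \tag{12}$$

We have $|a_N|=1$. The equalities $\mu_i|b_i(u)|=\mu_i|c_i(u)|$ give

$$\nu_i|x_i|=L_i|\beta_i|,\qquad |a_i-a_{i+1}|\le C|\beta_i|/N,\qquad \beta_i\cdot u(t_i)=(a_i-a_{i+1})\cdot x_i . \tag{13}$$

Let $\varepsilon_j=\|u^{(p)}\|_{L^2(\Delta_j)}$. Test (12) first with a bump inside $\Delta_j$, and then with a bump around $t_i$. This gives

$$|a_j|\le C\varepsilon_j,\qquad |\beta_i|\le C(\varepsilon_i+\varepsilon_{i+1}). \tag{14}$$

**Step 1: global bounds.** Apply (10) with the nodes $t_{j-p},\dots,t_{j-1}$. When $j\le p$, use instead $t_0,\dots,t_{p-1}$, where $u$ vanishes. With (11), we obtain

$$|x_j-x_{j-1}|+\|u\|_{H^p(\Delta_j)}\le C\sum_{|i-j|\le p}\varepsilon_i+\frac CN\sum_{j-p\le i<j}|x_i|, \tag{15}$$

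where indices out of range are omitted. The discrete Gronwall inequality gives $\max_j|x_j|\le C\sum_j\varepsilon_j\le C\sqrt{N\gamma}$. Since $|x_N|=\gamma$, we conclude from this, (13) and (14) that

$$\gamma\le CN,\qquad |x_j|\le CN,\qquad |a_j|\le C. \tag{16}$$

**Step 2: local bounds.** We claim that, for a constant $\delta>0$,

$$\varepsilon_j^2\le C\sum_{i=1}^Ne^{-\delta|i-j|}\big(|a_i|^2+|x_i|^2/N^2\big). \tag{17}$$

Fix a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. The function $u_0=u-\sum_{i\in I}u(t_i)\chi(\cdot-t_i)$ vanishes at $t_0,\dots,t_{N-1}$. Put
$$\eta(t)=\exp\big(-\delta\sqrt{1+(t-t_j)^2}\big),\qquad Y^2=\int\eta|u_0^{(p)}|^2 .$$
For $\delta\le1$ and $1\le k\le p$, we have $|\eta^{(k)}|\le C\delta\eta$. By (10), both $\int\eta|u_0^{(k)}|^2$ and $\eta(0)|u_0^{(k)}(0)|^2$ are at most $CY^2$ for $k<p$.

Test (12) with $\psi=\eta u_0$. The terms with $\beta_i$ vanish, and Leibniz's rule and the Cauchy–Schwarz inequality give
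$$Y^2\le C\Big(\delta+\frac1N\Big)Y^2+CY\Big(\sum_i\eta(t_i)\big(|a_i|^2+|x_i|^2/N^2\big)\Big)^{1/2}.$$
For small $\delta$ and large $N$, the first term on the right is absorbed. Adding back $u-u_0$ and using (11) proves (17).

By (14)–(17), the quantities $\varepsilon_j$, $|\beta_j|$ and $\|u\|_{H^p(\Delta_j)}$ are at most $C$, and $|x_j|\le Cj$. Let
$$r_j=|a_j|+|x_j|/N+1/N.$$
It changes by at most $C/N$ per step, so $r_i\le(1+C|i-j|)r_j$. Inserting this in (17) gives $\varepsilon_j\le Cr_j$. Then (13)–(15) give $r_{j+1}\le(1+C/N)r_j$.

Since $r_N\ge1$, we get $r_1\ge c$, and hence $|a_1|\ge c$. Thus $|a_j|\ge c$ for $j\le c'N$, where $c'>0$ is a constant. By (14),

$$\sum_{j\le k}\varepsilon_j^2\ge ck\qquad(1\le k\le N). \tag{18}$$

**Step 3: estimates for the weights.** For $k<N$, test (12) with $u$ times a smooth cutoff that equals one on $[0,t_k]$ and zero from $t_{k+1}$ on. The cell $\Delta_{k+1}$ contributes $O(1)$. Summation by parts gives
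$$\sum_{j\le k}a_j\cdot(x_j-x_{j-1})=a_{k+1}\cdot x_k+\sum_{i\le k}(a_i-a_{i+1})\cdot x_i .$$
By (13), the last sum cancels the terms with $\beta_i$. So (18) yields $a_{k+1}\cdot x_k\ge ck-C$.

Recall that $|a_{k+1}|\le C$ and $|x_k|\le Ck$. For $k$ larger than a constant, it follows that $|x_k|\ge ck$ and $|a_{k+1}|\ge c$. Together with Step 2, this gives $|a_j|\ge c$ for all $j$. For $s_0$ large, (13) now gives the upper bound

$$\nu_i\le\frac{C}{Ns}\qquad(i\in I). \tag{19}$$

We also need a lower bound. We claim that there are constants $n_1$ and $c_1>0$ such that every block of $n_1$ consecutive cells has an interior node $t_i$ with $i<s$ or $\mu_i\ge c_1$. Call such a node *good*.

Suppose the block has no interior node with $i<s$, and let $\Delta_j$ be its first cell. Test (12) with $\psi=\phi\,a_j/|a_j|$, where $\phi$ is a fixed nonnegative bump of height one, dilated to the block. The right side is at least $cn_1-Cn_1^2/N$, whereas $|\langle u,\psi\rangle|\le Cn_1^{1-p}\le C$. For $n_1$ large, and then $N$ large, some interior node has $|\beta_i|\ge c$. Since $|b_i(u)|\le C$, this node is good.

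**Step 4: positivity of $Q_k$.** Fix $v\in V$ and put $\xi_j=Xv(t_j)$. Let $d_0$ be the initial term of $\|v\|^2$, and for $1\le j<N$ let
$$d_j=\int_{\Delta_j}|v^{(p)}|^2+\mu_{j-1}b_{j-1}(v)^2,\qquad R_j=\sum_{i\le j}d_i-\sum_{i\le j}\nu_i\xi_i^2 .$$
For $j\in I$ we have $Q_j(v)\ge\gamma R_j$, so it suffices to show that $R_j\ge0$.

Let $M=pn_1$, assume $s_0\ge M$, and put $\bar d_j=\sum_{j-M<i\le j}d_i$ for $j\in I$. The interval $\Delta=[t_{j-M},t_j]$ has $p$ good interior nodes. At each of them,
$$v(t_i)^2\le C\mu_ib_i(v)^2+C\xi_i^2/N^2,\qquad \xi_i^2\le2\xi_j^2+C\|v\|_{L^2(\Delta)}^2 .$$
For large $N$, inequality (10) therefore gives

$$\|v\|_{H^p(\Delta)}^2\le C(\bar d_j+\xi_j^2/N^2). \tag{20}$$

We now modify $v$ so that the evaluations from level $t_j$ onward do not see it. Define $\tilde v\in V$ as follows.

- On $[0,t_{j-1}]$, let $\tilde v=v$.
- On $[t_j,t_N]$, let $\tilde v(t)=m(t)\,\xi_j\exp\int_{t_j}^t\omega m$.
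- On $\Delta_j$, match the derivatives of orders $0,\dots,p-1$ at both ends by Hermite interpolation. Then add a bump so that $X\tilde v(t_j)=\xi_j$.

For $t\ge t_j$ we have $X\tilde v(t)=\xi_j\exp\int_{t_j}^t\omega m$. Hence $b_i(\tilde v)=0$ for $i\ge j$, and $|c_N(\tilde v)|\ge|\xi_j|$. By (20) and the derivative bounds on $\omega$ and $m$,
$$\int_{t_{j-1}}^{t_N}|\tilde v^{(p)}|^2\le C(\bar d_j+\xi_j^2/N^2).$$
It follows that
$$0\le Q_N(\tilde v)/\gamma\le R_j+C\bar d_j+C\xi_j^2/N^2-\xi_j^2/\gamma .$$

Since $\gamma\le CN$, we obtain $\xi_j^2\le CN(R_j+C\bar d_j)$ for large $N$. By (19), $\nu_j\xi_j^2\le\theta(R_j+C\bar d_j)$ with $\theta=C/s$. Since $R_j=R_{j-1}+d_j-\nu_j\xi_j^2$, this gives
$$(1+\theta)R_j\ge R_{j-1}+d_j-C\theta\bar d_j\qquad(j\in I).$$
Iterating from $R_{s-1}=\sum_{i<s}d_i$, we find
$$(1+\theta)^{k-s+1}R_k\ \ge\ \sum_{i\le k}(1+\theta)^{\max(i-s,0)}d_i-C\theta\sum_{j=s}^k(1+\theta)^{j-s}\bar d_j .$$

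Each $d_i\ge0$ occurs only in those $\bar d_j$ with $i\le j<i+M$. The subtracted term is therefore at most $C\theta M(1+\theta)^M$ times the first sum. For $s_0$ large this factor is at most one, so $R_k\ge0$. $\square$

### A.5 Proof of Theorem 4.2

Write $\ell=m+L$ and $Z=\int_0^TW^{2/(2p+1)}$.

**A quadrature theorem.** We use the following result; see [26]. On the class of 1-periodic functions with $\|v^{(p)}\|_{L^2}\le1$, the equally spaced rectangle rule has the least worst-case error among all quadrature rules with $n$ nodes. By Fourier expansion, this error is $\Gamma_pn^{-p}$.

By Hahn–Banach duality and scaling, for any $n$ points on a circle of length $a$ there is a periodic $v$ that vanishes at these points and satisfies

$$\|v^{(p)}\|_{L^2}\le1,\qquad \int v\ge\Gamma_pa^{p+1/2}n^{-p}. \tag{21}$$

By weak compactness and Rolle's theorem, $p$ of the points may be merged into a zero of multiplicity $p$.

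**Lower bound.** Run the sampler with $d=1$, $z_0=0$ and $f(y,t)=\ell(t)y$. If $v\in H^p$ vanishes at all queried levels, the sampler gives the same output for the two models $f_\pm=\ell y\pm v$. They have the form (7), and their endpoints are $\pm\int Wv$. With $z$ the trajectory of $f_+$, we obtain
$$\operatorname{err}(S)\ge\frac{\int Wv}{\|v+\ell z\|}.$$

Fix $\delta>0$, and split $[0,T]$ into $K$ intervals of length $a=T/K$. Add to the queried levels the multiples of $T/(\delta N)$. Let $n_j$ be $p$ plus the number of these points inside the $j$-th interval. Then $\sum_jn_j\le(1+\delta)N+pK+1$.

Apply (21) on each interval, placing the multiple zero at its identified endpoints. The resulting function $v_j$ extends by zero to an element of $H^p$. Take $v=\sum_j\alpha_jv_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j^2=1$. The added zeros imply
$$\|v^{(i)}\|_{L^2}\le C(\delta N)^{i-p}\qquad(i<p).$$
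Since $z'=\omega(\ell z+v)$, we have $\|\ell z\|\le C\|v\|_{H^{p-1}}$. Thus $\|v+\ell z\|\le1+O(1/(\delta N))$.

Let $W_j$ be a value of $W$ on the $j$-th interval. Replacing $W$ by these values changes $\int Wv$ by at most $CK^{-1}(\delta N)^{-p}$. Optimizing over $\alpha$ and then applying Hölder's inequality gives
$$\int Wv+\frac{C}{K(\delta N)^p}\ \ge\ \Gamma_p\Big(\sum_j\frac{W_j^2a^{2p+1}}{n_j^{2p}}\Big)^{1/2}\ \ge\ \Gamma_p\frac{\big(\sum_jaW_j^{2/(2p+1)}\big)^{p+1/2}}{(\sum_jn_j)^p}.$$
Let $N\to\infty$, then $K\to\infty$, and then $\delta\to0$. This proves $\liminf N^pE^*(N)\ge\Gamma_pZ^{p+1/2}$.

**Upper bound.** Take $n$ cells on each of which $W^{2/(2p+1)}$ has integral $Z/n$. Refine the first cell $[0,h]$ by the points $2^{-j}h$, for $1\le j\le p+\lceil p\log_2n\rceil$. Then $N=n+O(\log n)$, adjacent steps have bounded ratios, and $t_p=O(n^{-p-1})$.

Run UniPC-$p$. All estimates below are homogeneous in $u$, so assume $\|u\|\le1$. Write
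$$y_k=z_0+\sum_{j<k}a_{kj}g_j,\qquad e_k=|y_k-z(t_k)|,\qquad R_k=\sum_{j<k}a_{kj}u(t_j)-Xu(t_k).$$
We have $e_0=0$ and $|a_{kj}|\le Ch_j$ for $j\ge1$. Since $f(\cdot,t)$ is $\ell(t)$-Lipschitz,

$$e_k\le|R_k|+\sum_{1\le j<k}|a_{kj}|\,\ell(t_j)\,e_j . \tag{22}$$

The first $p$ steps contribute $O(n^{-p-1})$ to $R_k$. Every later step is exact for polynomials of degree less than $p$ and involves at most $p+1$ neighboring nodes. Peano's theorem therefore gives
$$R_k=\int_0^{t_k}\mathcal K_k\,u^{(p)}+O(n^{-p-1}),\qquad |\mathcal K_k|\le Cn^{-p}.$$

Call a cell in $[0,t_k]$ *regular* if it is more than $2p+2$ cells away from both the refined part and $t_k$. The other cells have total length $O(1/n)$, so they contribute $O(n^{-p-1/2})$ to the integral.

Only full corrector steps affect a regular cell. Near such a cell, the step sizes and $\omega$ are constant up to a factor $1+O(1/n)$. Hence
$$a_{kj}=\omega(t_j)h_j\big(1+O(1/n)\big),\qquad \mathcal K_k(t_{j-1}+\theta h_j)=\omega(t_j)h_j^p\big(\mathcal K(\theta)+O(1/n)\big)$$
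for $0<\theta<1$. Here $\mathcal K$ is the sum of the integer translates of the corrector's Peano kernel, for unit steps and $\omega=1$.

The corrector's weights sum to one, so $(-1)^p\mathcal K^{(p)}=\sum_{j\in\mathbb Z}\delta_j-1$ as distributions, where $\delta_j$ is the point mass at $j$. The corrector is also exact in degree $p$, so $\mathcal K$ has mean zero. Parseval's identity gives $\|\mathcal K\|_{L^2(0,1)}=\Gamma_p$. Uniformly in $k$, we obtain
$$|R_k|\le\Gamma_p\sum_{j\le k}\omega(t_j)h_j^{p+1/2}\varepsilon_j+o(n^{-p}),\qquad \varepsilon_j=\|u^{(p)}\|_{L^2(t_{j-1},t_j)} .$$

Gronwall's inequality in (22) first gives $\max_ke_k=O(n^{-p})$. We may then replace every $|a_{kj}|$ in (22) by $\omega(t_j)h_j$, at a cost of $O(n^{-p-1})$. A second application gives
$$e_N\le\Gamma_p\sum_jW(t_j)h_j^{p+1/2}\varepsilon_j+o(n^{-p})\le\Gamma_p\Big(\sum_jW(t_j)^2h_j^{2p+1}\Big)^{1/2}+o(n^{-p}).$$

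By the choice of grid, the last sum is $(1+o(1))Z^{2p+1}n^{-2p}$. Since $E^*$ is nonincreasing and $N/n\to1$, the limit follows. By Theorem 3.2, OptPC-$p$ is at least as accurate on the same grid. $\square$

### A.6 Proof of Theorem 4.3

Fix a linear sampler and a model (7) with $u\ne0$ and $0\preceq J\preceq\mathrm{Id}/\omega$. All our lower bounds use such models. It therefore suffices to construct log-concave distributions for which the ratio of the error to $\|u\|$ is, in the limit, at least as large as for this model. The idea is to add one coordinate that acts as a clock, so that a single distribution can present different denoisers at different noise levels.

The ratio is continuous in $u\in H^p$ and in $J$. So we may assume that $u$ is smooth and that $0\prec J\prec\mathrm{Id}/\omega$. We use $\omega$ as the time parameter, and extend $u,z,J$ smoothly to a slightly larger compact interval $\Omega$.

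**A single convex potential.** Let $U(\cdot,\omega)$ be the quadratic function with $U(0,\omega)=0$ and
$$\nabla_\xi U(\xi,\omega)=\omega\big(z+J^{-1}(\xi-u)-\omega\xi\big).$$
Its Hessian $\omega(J^{-1}-\omega\,\mathrm{Id})$ is positive definite, and

$$f(y,t)=\operatorname*{argmin}_\xi\ \big\{U(\xi,\omega)+\tfrac12|y-\omega\xi|^2\big\}. \tag{23}$$

Choose a closed ball $\mathcal B$ whose interior contains every $u(t)$ and every output seen by the sampler. Subtract a large multiple of $\omega^2$ from $U$, so that $U_{\omega\omega}<0$ on $\mathcal B\times\Omega$. This leaves (23) unchanged. Take $\bar q>\max_{\mathcal B\times\Omega}|U_\omega|$, and define
$$\Theta(\xi,q)=\max_{r\in\Omega}\{U(\xi,r)+rq\}\qquad\text{on }\mathcal B\times[-\bar q,\bar q].$$

As a maximum of convex functions, $\Theta$ is convex. For $\omega$ in the interior of $\Omega$,

$$\Theta(\xi,q)-\omega q\ge U(\xi,\omega),\quad\text{with equality exactly when }q=-U_\omega(\xi,\omega). \tag{24}$$

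Near an interior point of equality, $\Theta$ is smooth by the implicit function theorem. Its Hessian form there is
$$U_{\xi\xi}[d\xi,d\xi]+\frac{(U_{\xi\omega}\cdot d\xi+dq)^2}{|U_{\omega\omega}|},$$
which is positive definite.

**The data distribution.** Let $(\xi,q)$ have density proportional to $e^{-R^2\Theta}$ on $\mathcal B\times[-\bar q,\bar q]$. Put $\varepsilon=1/R$, and let $\mu_R$ be the law of $R(\xi,\varepsilon q)$. This distribution on $\mathbb R^{d+1}$ is log-concave and compactly supported.

At the input $R(y,c/\varepsilon)$, its exact denoiser equals $R(\xi_R,\varepsilon q_R)$. Here $(\xi_R,q_R)$ is the mean of the density proportional to $e^{-R^2H}$, where
$$H=\Theta(\xi,q)+\tfrac12|y-\omega\xi|^2-c\,\omega q+\tfrac12\varepsilon^2\omega^2q^2 .$$
In the coordinates $(y,c)$, equation (1) reads

$$y'=\omega\,\xi_R,\qquad c'=\varepsilon^2\omega\,q_R. \tag{25}$$

We start it at $(z_0,1)$.

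**The limit $R\to\infty$.** Treat $\vartheta=(y,c,\omega,\varepsilon)$ as a parameter. Suppose that $c=1$, $\varepsilon=0$, and $(y,\omega)$ lies on the original trajectory or is one of the original queries. By (23) and (24), $H$ has a unique minimizer, whose $\xi$-component is $f(y,t)$. This minimizer is interior and nondegenerate. It remains so, and depends smoothly on $\vartheta$, in a neighborhood of this compact set of parameters.

On a smaller neighborhood, $(\xi_R,q_R)$ converges to the minimizer together with all $\vartheta$-derivatives. To see this, divide the numerator and denominator of the mean by $R^{-d-1}e^{-R^2\min H}$ and cut off near the minimizer. Locally in $\vartheta$, the Morse lemma with parameters turns each main part into
$$\int A(\vartheta,w/R)\,e^{-|w|^2/2}\,dw,$$
with $A$ smooth and compactly supported in its second argument. This converges with all derivatives, and the limit for the denominator is positive. The remaining parts and their derivatives are exponentially small. Indeed, $H$ is polynomial in $\vartheta$, and $H-\min H$ is bounded away from zero on their support.

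By smooth dependence for ODEs, the solution of (25) converges to $(z(t),1)$. The denoiser output along it, divided by $R$, converges to $(u,0)$ in $C^p$.

The sampler is linear. By induction over its queries, they converge in the coordinates $(y,c)$ to the original queries with $c=1$. Hence the first $d$ coordinates of its final error, divided by $R$, converge to its error on the model (7). The ratio of the error to the norm of the denoiser output therefore has lower limit at least the original ratio. $\square$
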